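# Tight Examples for LP Pivoting in Rank Aggregation and Consensus Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ailon, Charikar and Newman proved that the better of LP pivoting and a random input is a $4/3$ approximation for rank aggregation and consensus clustering. We show that $4/3$ is the exact ratio, even when the LP optimum is unique. The lower bound holds for every symmetric rounding function in ranking and every continuous one in clustering. It holds for discontinuous ones in clustering too, if the LP solution is only required to be nearly optimal.

Under probability and triangle inequality constraints, the same examples give a lower bound of $3/2$ for pivoting alone. We show that the original algorithms, whose stated guarantee was $2$, attain it. Under probability constraints alone, we place the ratio of the original ranking algorithm between $5/2-2/\pi$ and $2$. Finally, we raise the integrality gap lower bound for the standard correlation clustering LP, under probability and triangle inequality constraints, from $6/5$ to $180/149$.

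## 0 Introduction

The annex [ACN1] to [ACN2] proves six guarantees for FASLP-PIVOT and CCLP-PIVOT. We ask how far they can be improved, using one notation for ranking and clustering.

A *ranking* is a $0/1$ vector with $z_{uv}=1$ when $u$ precedes $v$. A *clustering* is a $0/1$ vector with $z_{uv}=1$ when $u$ and $v$ share a cluster. All vectors satisfy $z_{vu}=1-z_{uv}$ in the first setting and $z_{vu}=z_{uv}$ in the second. An instance of weighted FAS-TOURNAMENT or CORRELATION-CLUSTERING *with probability constraints* is such a vector $w$ with entries in $[0,1]$. Its cost function, summed over unordered pairs, is

$$c(z)=\sum_e c_e(z),\qquad c_e(z)=w_e+z_e-2w_ez_e .$$

For a triple $u,v,v'$ write $(z_1,z_2,z_3)=(z_{uv},z_{vv'},z_{v'u})$. The *forbidden patterns* are $000,111$ for ranking and $011,101,110$ for clustering. The LP polytope $P$ consists of the $[0,1]$-vectors with $\sum_i|z_i-b_i|\ge1$ for every triple and every forbidden pattern $b$. Let $Q\subseteq P$ be the convex hull of the integral solutions, and let $LP$ and $OPT$ be the minima of $c$ on $P$ and $Q$.

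The *triangle inequality constraints* say that $w\in P$. In RANK-AGGREGATION and CONSENSUS-CLUSTERING, $w$ is the average of a list of integral *inputs*, so it can be any rational point of $Q$. PICK-A-PERM and PICK-A-CLUSTER return a random input, at expected cost $c(w)$.

A *rounding function* is a map $f:[0,1]^2\to[0,1]$ with $f(0,0)=0$ and $f(1,1)=1$. It is *symmetric* if $f(1-\omega,1-\xi)=1-f(\omega,\xi)$. Given $x\in P$, the algorithm PIVOT$_f$ picks a uniformly random pivot $v$ and marks each other element $u$ independently with probability $f(w_{uv},x_{uv})$.

- In ranking, the marked elements go before $v$, the others go after $v$, and both sides are handled recursively.
- In clustering, $v$ and the marked elements form a cluster, and the rest is handled recursively.

We write $ALG$ for the cost of the output. FASLP-PIVOT and CCLP-PIVOT use $f(\omega,\xi)=\xi$ and an optimal $x$.

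**Theorem 1** *Let $f$ be a symmetric rounding function, $\beta\in[1,2]$ and $\varepsilon>0$. There are* RANK-AGGREGATION *instances with arbitrarily many elements $N$, with $OPT>0$ and with a unique LP optimum $x$, such that*

$$\begin{aligned}&\text{every input costs at least }(\beta-\varepsilon)\,OPT,\\ &ALG\ge(2-\beta/2-\varepsilon)\,OPT\ \text{ with probability }1-e^{-\Omega(N)} .\end{aligned}\tag{1}$$

**Theorem 2** *Let $f$ be a rounding function, $\beta\in[1,2]$ and $\varepsilon>0$.*

*(a) If $f$ is continuous, there are arbitrarily large* CONSENSUS-CLUSTERING *instances with $OPT>0$ and a unique LP optimum $x$ for which (1) holds.*

*(b) For every $f$, there are arbitrarily large* CONSENSUS-CLUSTERING *instances with $OPT>0$, and points $x\in Q$ with $c(x)\le(1+\varepsilon)LP$, for which (1) holds.*

**Theorem 3** *Under probability and triangle inequality constraints,* FASLP-PIVOT *and* CCLP-PIVOT *satisfy $\mathbf E[ALG]\le 2LP-c(w)/2\le\frac32LP$.*

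Thus the whole tradeoff in (1) is tight.

- With $\beta=4/3$, Theorems 1 and 4 of [ACN1] are exact. Taking the best input and the best of $2^{o(N)}$ pivoting runs does not help.
- With $\beta=1$, the exact constant in Theorems 3 and 6 of [ACN1] is $3/2$. None of the rounding functions above improves on the identity.

Since $x\in Q$ in Theorem 2(b), that barrier also applies to nearly optimal solutions of every stronger relaxation.

**Theorem 4** *On weighted* FAS-TOURNAMENT *with probability constraints,* FASLP-PIVOT *satisfies $\mathbf E[ALG]\le2LP$. For every $\varepsilon>0$ there is such an instance, with a unique LP optimum, on which $\mathbf E[ALG]/OPT\ge5/2-2/\pi-\varepsilon$.*

The last theorem limits every rounding method whose cost is compared with the LP value.

**Theorem 5** *Under probability and triangle inequality constraints, $\sup OPT/LP$ is at least $180/149>1.208$ for weighted* CORRELATION-CLUSTERING, *and at least $8/7$ for weighted* FAS-TOURNAMENT.

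**Earlier work.** Tight examples for the triangle inequality and aggregation cases were left open in [ACN2]. Under the triangle inequality, Ailon [A] obtained $3/2$ for ranking with a piecewise linear rounding function. Chawla, Makarychev, Schramm and Yaroslavtsev [CMSY] obtained $3/2$ for clustering with nonlinear functions and a computer-assisted proof.

The closest lower bounds are also in [CMSY]: the integrality gap $6/5$, and a limitation of $3/2$ within their framework of rounding functions and triangle-by-triangle comparison with the LP. A limitation of that analysis for functions of $w$ alone appears in [OZ2]. Theorems 1 and 2 bound the actual output against $OPT$, on aggregation instances, while making every input bad at the same time.

The first inequality of Theorem 3 follows from Sections 1 and 4 of [ACN1]. We give it a short proof and add the consequence $3/2$. The upper bound in Theorem 4 improves the $5/2$ of [ACN1] and the $2.127$ obtained with a modified rounding in [OZ1].

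Our lower bounds concern methods, not hardness. Other techniques give a PTAS for ranking [KS] and $1.21+\varepsilon$ for consensus clustering [ACCDN]. We leave open the exact constant in Theorem 4, and whether Theorem 2(a) needs continuity. We add nothing to Theorem 5 of [ACN1], for which see [CMSY].

## 1 Proof of Theorem 1

The first two lemmas apply to both ranking and clustering. Let $L=\sum_e\min(w_e,1-w_e)$, so that $L\le LP\le OPT$. A *core sequence* for $f$ is a sequence of aggregation instances with points $x\in P$, indexed by $n\to\infty$, such that

$$L\le \frac{n^2}2+o(n^2),\qquad \max(OPT,c(x))\le L+o(n^2),\qquad \mathbf E[ALG]\ge L+\frac{n^2}4-o(n^2).\tag{2}$$

**Lemma 1** *Given a core sequence for $f$, $\beta\in[1,2]$ and $\varepsilon>0$, there are arbitrarily large aggregation instances with $OPT>0$, and points $x$ with $c(x)\le(1+\varepsilon)LP$, satisfying (1). If the core points are unique LP optima, so is $x$. If they lie in $Q$, so does $x$.*

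*Proof.* The *sum* of several instances lives on their disjoint union. For ranking, put $w=x=1$ from earlier summands to later ones. For clustering, put $w=x=0$ between summands. Repeat inputs until all lists have the same length, and concatenate the $j$th inputs to get the $j$th input of the sum.

The quantities $L$, $LP$, $OPT$ and $c(x)$ are additive. Unique optimality and membership in $Q$ are preserved. Since $f(0,0)=0$ and $f(1,1)=1$, a pivot neither splits nor removes the elements of another summand. The algorithm therefore runs independently on the summands.

For $k\ge3$, a *pad* is a sum of $k$ two-element instances with $w=1/k$ and $x=0$. It has $k$ inputs, and the $j$th takes the value $1$ on the $j$th of these pairs only. Here $x$ is the unique optimum, $L=OPT=1$, and every input costs $2-2/k$.

Fix $\lambda>0$, and sum the $n$th core with $r=\lceil\lambda n^2/2\rceil$ pads. Let $L$ refer to the core. In the sum:

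- $LP$, $OPT$ and $c(x)$ are all $L+r+o(n^2)$;
- every input costs at least $L+(2-2/k)r$;
- $\mathbf E[ALG]\ge L+r+n^2/4-o(n^2)$.

Since $r\le L+r\le(1+\lambda)n^2/2+o(n^2)$, the ratios of the last two costs to $OPT$ are at least

$$1+\Big(1-\frac2k\Big)\frac{\lambda}{1+\lambda}-o(1)\qquad\text{and}\qquad 1+\frac1{2(1+\lambda)}-o(1).$$

Choose $\lambda$ with $\lambda/(1+\lambda)$ close to $\beta-1$, and then take $k$ and $n$ large. The ratios now exceed $\beta-\varepsilon$ and $2-\beta/2-\varepsilon/2$, and $c(x)\le(1+\varepsilon)LP$. Sum arbitrarily many copies of this fixed instance. Hoeffding's inequality gives (1). □

The next construction makes a chosen fractional point the unique optimum. Let $G$ be a finite set. Suppose that $z$ uniquely minimizes a rational linear function $\ell(y)=\sum\ell_{ij}y_{ij}$ over the LP polytope of $G$, where the sum has one term per pair. Suppose also that $\ell_{ab}=0$.

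Replace $a$ and $b$ by blocks $A$ and $B$, and regard the other elements as blocks of size one. Inside a block put $w=x=1$; for ranking, do so along a fixed order. Between the blocks $I,J$ of elements $i,j$ put

$$x=z_{ij},\qquad w=\frac12-\frac{\delta\,\ell_{ij}}{2|I||J|}.\tag{3}$$

**Lemma 2** *For small rational $\delta>0$, this is an aggregation instance with unique LP optimum $x$. If $|A|=|B|=n$ and $|G|=o(n)$, the first two conditions of (2) hold.*

*Proof.* For $y\in P$,

$$c(y)=\text{const}+(\text{cost of }y\text{ inside blocks})+\delta\,\mathbf E[\ell(y|_R)],\tag{4}$$

where $R$ contains one uniformly random element of each block. Both variable terms are minimized at $x$, and no other point minimizes both.

To see that $w\in Q$, it suffices that the all-$\frac12$ vector is interior to the integral hull on $G$, since a solution on $G$ expands to one on the blocks.

- For ranking we use McGarvey's device [M]. Let $\rho$ order the elements other than $i,j$. The average of the rankings $(i,j,\rho)$ and $(\text{reverse of }\rho,i,j)$ is $1$ at $ij$ and $\frac12$ on all other pairs.
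- For clustering, give a two-coloring $\sigma\in\{\pm1\}^G$ probability $2^{-|G|}(1+\sum_{i<j}\theta_{ij}\sigma_i\sigma_j)$, where the $\theta_{ij}$ are arbitrary small numbers. Then $i$ and $j$ share a color with probability $(1+\theta_{ij})/2$.

Finally, each pair in $A\times B$ costs $\frac12$ in every solution. Pairs inside blocks cost nothing in $x$ or in an expanded integral solution. Only $o(n^2)$ other pairs exist. □

For ranking we use the half-integral point associated with the 3-fence [GJR]. Let $G=\{u_1,u_2,u_3,v_1,v_2,v_3\}$. For a feasible $y$ put $s_i=y_{u_iv_i}$, and $r_{ij}=y_{v_ju_i}$ for $i\ne j$. Let $\ell=\sum s_i+\sum r_{ij}$.

Splitting the cycle $u_iv_iu_jv_j$ into two triangles gives $s_i+s_j+r_{ij}+r_{ji}\ge1$. Adding the three such inequalities,

$$\ell\ge\frac32+\frac12\sum r_{ij}.$$

If $\ell=3/2$, then all $r_{ij}=0$ and all $s_i+s_j=1$, so all $s_i=\frac12$. The triangles $u_iv_iu_j$ and $v_ju_iv_i$ then give $y_{u_ju_i}\ge\frac12$ and $y_{v_iv_j}\ge\frac12$ for all $i\neq j$. These values therefore equal $\frac12$.

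The resulting point $z$ is feasible. A directed triangle of total value below $1$ would need two consecutive arcs of value $0$, but such arcs only lead from a $v$ to a $u$. So $z$ is the unique minimizer.

Apply Lemma 2 with $a=u_1$ and $b=u_2$. Between $A$ and $B$ we have $w=x=\frac12$, and symmetry gives $f(\frac12,\frac12)=\frac12$.

**Lemma 3** *Let $|A|=n$ and $|B|=p\le n$, with four other elements. Suppose that marks between $A$ and $B$ are fair coins, and that marks inside a block follow its order. Then the expected number of inverted pairs inside the blocks is at least $np/4-O(p\sqrt n)$.*

*Proof.* A recursive call *settles* a pair if it is the last call containing both elements. Consider a call on $s$ elements, with $i$ from $A$ and $j$ from $B$, and put $m=i+j$. In expectation, this call:

1. settles $ij(m-2)/(2s)$ pairs of $A\times B$ by pivoting on a third element of $A\cup B$;
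2. settles at most $6ij/s$ pairs of $A\times B$ in other ways;
3. inverts at least $\big(i\binom j2+j\binom i2\big)/(4s)=ij(m-2)/(8s)$ pairs inside blocks.

If $m\ge\sqrt n+2$, the second quantity is at most $12/\sqrt n$ times the first. The maximal calls with $m<\sqrt n+2$ are disjoint, and together they contain at most $p(\sqrt n+2)$ pairs of $A\times B$. So the second quantity has expected total $O(p\sqrt n)$, and the first has expected total $np-O(p\sqrt n)$. The third is a quarter of the first. □

An inverted pair inside a block costs $1$ and contributes nothing to $L$. Lemmas 2 and 3 with $p=n$ thus give a core sequence, and Lemma 1 proves the theorem. □

## 2 Proof of Theorem 2

By Lemma 1 it suffices to construct core sequences. Symmetry no longer supplies a fair coin, so we look for one along the path

$$\Gamma:\quad(0,0)\to(\tfrac12,0)\to(\tfrac12,1)\to(1,1).$$

At every point $(\omega,\xi)$ of $\Gamma$ we have $\omega+\xi-2\omega\xi=\min(\omega,1-\omega)$. Throughout, $|A|=|B|=n$.

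**Part (a).** By continuity, $f(\omega^*,\xi^*)=\frac12$ at some point of $\Gamma$.

1. Case $\omega^*\ne\frac12$. Use only the blocks $A,B$, with $w=x=1$ inside them. Between them put $x=\xi^*\in\{0,1\}$ and $w=\omega_n$, where the $\omega_n\neq\frac12$ are rationals tending to $\omega^*$ along the same segment of $\Gamma$. Then $w$ is a mixture of the clusterings $\{A\cup B\}$ and $\{A,B\}$. The point $x$ is integral, and each coordinate uniquely minimizes its own term of $c$. So $x$ is the unique optimum and $OPT=c(x)=L\le n^2/2$.

2. Case $\omega^*=\frac12$. Let $k=\lceil\sqrt n\rceil$ and $G=\mathbf Z_{2k+1}$. A point $y$ is feasible exactly when $D=1-y$ is a pseudometric bounded by $1$. Up to an additive constant, take
$$\ell=k\sum_iD_{i,i+1}-2\sum_iD_{i,i+k}\ \ge\ -\sum_iD_{i,i+k}\ \ge\ -(2k+1).$$
The first inequality is the triangle inequality along each arc of $k$ consecutive edges.

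   Equality throughout forces each such arc to be a shortest path of length $1$. The edge lengths are then invariant under a shift by $k$, which generates $G$, so they all equal $1/k$. Every pair lies on such an arc. Hence $D$ is the cyclic distance divided by $k$. This point is feasible and attains equality, so it is the unique minimizer.

   Apply Lemma 2 with $a=0$ and $b=j$, where $2\le j\le k-1$ and $1-j/k\to\xi^*$.

In both cases the marking probability $q_n$ between $A$ and $B$ tends to $\frac12$. The first pivot lies in $A\cup B$ with probability $1-o(1)$. It then separates an expected $2q_n(1-q_n)\binom n2=n^2/4-o(n^2)$ pairs of the other block. Each costs $1$ and contributes nothing to $L$. This proves (2).

**Part (b).** If $f$ jumps over $\frac12$, we mix the two sides of the jump. Let $\eta=1/n$, and replace $\Gamma$ by

$$(0,0)\to(\tfrac12,0)\to(\tfrac12,1-\eta)\to(1-\eta,1-\eta).$$

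On this path $\omega+\xi-2\omega\xi\le\min(\omega,1-\omega)+\eta$. Put $q=f(1-\eta,1-\eta)$.

1. Case $q\le\frac12$. Take $2n$ elements with $w=x=1-\eta$ everywhere, a mixture of the single cluster and the all-singletons clustering. Then $L$, $OPT$ and $c(x)$ are $O(n)$. Given that a pivot settles a pair, it joins the pair with probability $q$ if it belongs to the pair, and $q/(2-q)$ otherwise. Both are at most $\frac12$. Hence $\mathbf E[ALG]\ge\frac12(1-\eta)\binom{2n}2$, and (2) holds.

2. Case $q>\frac12$. Subdivide the path at rational points into steps of length at most $\eta/n^2$. Some consecutive points $(\omega_0,\xi_0)\le(\omega_1,\xi_1)$ have values $f_0\le\frac12<f_1$. Choose an integer $0\le d\le n$ with
$$|df_1+(n-d)f_0-n/2|\le1,$$
and a $d$-regular bipartite graph $H$ between $A$ and $B$.

   For $0\le t_0\le t_1\le1-\eta$ with $t_1-t_0\le\eta/n^2$, let $z(t_0,t_1)\in Q$ be the following mixture:
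   - the single cluster, with probability $t_0$;
   - for each edge of $H$, the clustering whose only nonsingleton cluster is that edge, with probability $t_1-t_0$;
   - the clustering $\{A,B\}$, with the remaining probability, which is nonnegative.

   This vector equals $t_1$ on $H$ and $t_0$ on the rest of $A\times B$. Inside the blocks it is at least $1-\eta$.

   Put $w=z(\omega_0,\omega_1)$ and $x=z(\xi_0,\xi_1)$. Then $L\le n^2/2+O(n)$ and $c(x)\le L+O(n)$. One of $\{A\cup B\}$ and $\{A,B\}$ also costs $L+O(n)$.

   Whichever element is the first pivot, the number $Z$ of marks in the other block has mean within $1$ of $n/2$ and variance at most $n/4$. So it separates an expected
$$\mathbf E[Z(n-Z)]\ge n^2/4-n/4-1$$
pairs of that block. Each costs at least $1-2\eta$ more than its contribution to $L$. This proves (2). □

Part (b) does not use the distribution of the pivots. Its bound therefore holds in expectation for any pivot rule that does not see the marks in advance.

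## 3 Proof of Theorem 3

We use the triangle charging of [ACN2]. Give each pair $e$ a budget $g_e$, released when the pair is settled. In a call on $s$ elements, the expected cost minus the expected released budget is

$$\frac1s\Big(\sum_{\text{triples}}\Phi+2\sum_{\text{pairs}}\big(c_e(x)-g_e\big)\Big).\tag{5}$$

The second sum accounts for pairs containing the pivot. For a triple, $\Phi$ adds up, over its three possible pivots, the expected cost minus released budget of the opposite pair.

Take $g_e=c_e(x)+x_e(1-x_e)$, so that the second sum is nonpositive. In a triple, the pivot rounds its two incident coordinates independently. It settles the opposite coordinate $i$ exactly when the rounded values agree with a forbidden pattern $b$. That pattern is then unique, and coordinate $i$ receives the value $1-b_i$.

Fix $b$, and put $a_i=|x_i-b_i|$ and $t_i=|w_i-b_i|$. The event just described has probability $\prod_{j\ne i}(1-a_j)$. Its cost minus budget is

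$$(1-t_i)-(a_i+t_i-2a_it_i)-a_i(1-a_i)=(1-a_i)(1-a_i-2t_i).$$

Consequently

$$\Phi=\sum_b(1-a_1)(1-a_2)(1-a_3)\Big(3-\sum_ia_i-2\sum_it_i\Big).$$

Since $x,w\in P$, both $\sum a_i$ and $\sum t_i$ are at least $1$, so $\Phi\le0$. Summing (5) over all calls gives

$$\mathbf E[ALG]\le c(x)+\sum_ex_e(1-x_e).$$

Now

$$c_e(x)=x_e(1-x_e)+w_e(1-w_e)+(x_e-w_e)^2,\tag{6}$$

and $c(w)=2\sum_ew_e(1-w_e)$. Therefore $\mathbf E[ALG]\le2c(x)-c(w)/2$. Finally, $w$ is itself feasible for the LP, so $c(w)\ge LP=c(x)$. □

## 4 Proof of Theorem 4

**Upper bound.** We prove $\mathbf E[ALG]\le2c(x)$ for every $x\in P$. For fixed $x$ both sides are affine in $w$, so we may assume that $w$ is a $0/1$ vector.

Use (5) with $g_e=2c_e(x)$. Some triples now have $\Phi>0$, and we offset them with a sum of squares over the whole call. Positive semidefiniteness plays a similar role for the cluster LP in [CCLLNV].

Put $X=2x-1$, $S=2w-1$ and $\varphi=S-X$. On a triple, let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $X_1,X_2,X_3$. Feasibility says that $|e_1|\le1$.

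The pivot opposite coordinate $3$ incurs expected cost $(1+X_1X_2+S_3(X_1+X_2))/4$ on that pair. It releases expected budget $(1+X_1X_2)(1-X_3S_3)/2$. Hence

$$4\Phi=-3-e_2+\sum_iS_i(e_1+X_i+2e_3).$$

With $\sigma=S_1+S_2+S_3$, define

$$F=4\Phi-\sum_{i<j}\varphi_i\varphi_j=-3-\sum_{i<j}S_iS_j-2e_2+2\sigma(e_1+e_3).$$

We claim that $F\le0$. Negating both $X$ and $S$ preserves $F$, so two cases suffice.

1. Case $\sigma=1$. Then $F=-2(1-X_1)(1-X_2)(1-X_3)\le0$.

2. Case $\sigma=3$. Then $F=-6-2e_2+6(e_1+e_3)$. This is nondecreasing in each coordinate on $[-1,1]^3$, because $1+X_iX_j\ge|X_i+X_j|$. We may therefore assume $e_1=1$, where $F=2(3e_3-e_2)$.

   If all $X_i\ge0$, then $e_2=e_1e_2\ge9e_3\ge3e_3$. Otherwise let $X_3=-t<0$. Then $X_1+X_2=1+t$, and $(1-X_1)(1-X_2)\ge0$ gives $X_1X_2\ge t$. So
$$3e_3-e_2=t(1+t)-(1+3t)X_1X_2\le-2t^2 .$$

Since $\varphi_{vu}=-\varphi_{uv}$, in any call we have

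$$0\le\sum_v\Big(\sum_{u\ne v}\varphi_{vu}\Big)^2=2\sum_{\text{pairs}}\varphi_e^2-2\sum_{\text{triples}}\sum_{i<j}\varphi_i\varphi_j .$$

Together with the claim and (6), this gives $\sum\Phi\le\sum(w_e-x_e)^2\le\sum c_e(x)$. Thus (5) is nonpositive, as required.

**Lower bound.** Take the fence instance (3) of Section 1, with $|A|=n$ even and $|B|=p<n/2$. Change the weights between $A$ and $B$: for $b\in B$, put $w_{ba}=1$ if $a$ is in the first half of $A$, and $w_{ba}=0$ otherwise.

For $a$ in the first half, $a'$ in the second half and $y\in P$, we have $y_{ab}+y_{ba'}+y_{a'a}\ge1$. Summing over $a,a',b$ and dividing by $n/2$ gives

$$(\text{cost on }A\times B)+\frac{2p}n(\text{cost inside blocks})\ge\frac{np}2 .$$

The point $x$ attains equality. Since $2p/n<1$, decomposition (4), with the cost on $A\times B$ now variable, shows that $x$ is still the unique optimum. Placing $B$ before $A$ gives $OPT\le np/2+4(n+p)+6$.

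Fix $p$ and let $n\to\infty$. By Lemma 3, pairs inside blocks cost at least $np/4-o(n)$ in expectation.

For the cost on $A\times B$, follow one element $b$ through the recursion. For fixed $K$, its first $K$ pivots lie in $A$ with probability $1-o(1)$. Each cuts the current interval of $A$ at a uniform point, and $b$ follows a fair coin to one side. After these steps, only an interval of expected relative length $2^{-K}+o(1)$ remains unsettled against $b$.

Let $n\to\infty$ and then $K\to\infty$. The interval shrinks to a point $T\in[0,1]$. Its law is stationary for the chain that sends $t$ to $Ut$ or to $U+(1-U)t$ with equal probability, where $U$ is uniform on $[0,1]$. The unique stationary law of this chain has density $1/(\pi\sqrt{t(1-t)})$ [DF]. Hence

$$\mathbf E\min(T,1-T)=\frac4\pi\int_0^{\pi/4}\sin^2\theta\,d\theta=\frac12-\frac1\pi .$$

Placing $b$ at relative position $T$ costs $n(\frac12+\min(T,1-T))$ against $A$. Altogether,

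$$\mathbf E[ALG]\ge np\Big(\frac54-\frac1\pi\Big)-o(n).$$

Divide by the bound on $OPT$, let $n\to\infty$, and take $p$ large. □

## 5 Proof of Theorem 5

Both instances have sides $A,B$ of size $n$, fixed weights within the sides, and independent random weights between them. By Hoeffding's inequality, the cost of a fixed vector differs from its mean by more than $n^{5/3}$ with probability at most $2e^{-2n^{4/3}}$. There are at most $(2n)^{2n}$ integral solutions. For large $n$ we can therefore fix the weights so that every integral solution costs its mean up to $o(n^2)$.

**Clustering.** The two-sided layout and the LP lengths in thirds come from the gap examples of [CMSY]. Define $h=2$ within each side. Between the sides, let $h=1$ with probability $5/8$ and $h=3$ otherwise. Every triple contains a pair with $h=2$, and none has values $(1,1,3)$, so $h$ is a metric. Put

$$w=1-\frac{4h}{15},\qquad x=1-\frac h3 .$$

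Both vectors lie in $P$. For $h=1,2,3$, the value of $c_e(x)$ is $19/45$, $22/45$ and $9/45$ respectively. With high probability, then,

$$LP\le c(x)=\Big(\frac58\cdot\frac{19}{45}+\frac38\cdot\frac9{45}+\frac{22}{45}\Big)n^2+o(n^2)=\frac{149}{180}n^2+o(n^2).$$

The mean weight is $8/15$ between the sides and $7/15$ within them. The all-singletons clustering thus has mean cost $n^2-O(n)$. Forming a cluster with $i$ elements of $A$ and $j$ of $B$ changes the mean cost by

$$\frac1{15}\left(\binom i2+\binom j2-ij\right)=\frac{(i-j)^2-(i+j)}{30}\ge-\frac{i+j}{30}.$$

Every clustering therefore has mean cost at least $n^2-O(n)$. With high probability $OPT\ge n^2-o(n^2)$, which gives the ratio $180/149$.

**Ranking.** Put $w=\frac12$ within each side. For $a\in A$ and $b\in B$, choose $w_{ab}$ uniformly from $\{\frac14,\frac34\}$. Every directed triangle has an arc of weight $\frac12$, so its total weight lies in $[1,2]$. Hence $w\in P$, and

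$$LP\le c(w)\le\frac12n^2+\frac38n^2=\frac78n^2 .$$

Every ranking has mean cost $\frac12\binom{2n}2$. So $OPT\ge n^2-o(n^2)$, which gives the ratio $8/7$. □
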